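\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal A}
\newcommand{\Sop}{\mathcal S}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\e}{\epsilon}

\begin{document}

\begin{center}
{\Large\bf Sharp regularity thresholds for the response of integrate-and-fire neurons to positively correlated Gaussian input with short correlation time}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider an integrate-and-fire neuron driven by white noise plus an exponentially correlated Gaussian current with short correlation time $\tau_c$. Its firing rate is expected to equal the rate for white noise of renormalized variance, minus a term proportional to $\sqrt{\tau_c}$. Moreno-Bote, Renart and Parga proposed this law for every leak function $f$ for which its integrals are defined. Here we determine how far it extends. We assume positive correlations of any fixed magnitude, a constant upward drift at very low voltages, and a current that is redrawn after each spike. We bound the error of the law in terms of the cubic variation of the potential $\int f$ at scale $\sqrt{\tau_c}$, and construct leaks showing that the resulting exponents cannot be improved. The renormalized white noise limit holds for all potentials of H\"older exponent $h$ if and only if $h>1/3$. The $\sqrt{\tau_c}$ law holds for all of them if and only if $h>2/3$, and for all leaks locally in $L^q$ if and only if $q\ge 3/2$. Below $h=1/3$ no law survives: there is one neuron whose mean interspike interval, viewed on successively shorter windows of correlation times, approximates every continuous curve above the refractory period.
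\end{abstract}

\section{Introduction}

Input correlations that are brief compared with the timescales of a neuron are usually absorbed into the variance of a white noise. Moreno et al.\ (2002) and Moreno-Bote, Renart and Parga (2008) studied this reduction for a current with correlation function
\begin{equation}
\sigma_w^2\Big[\delta_{\rm Dirac}(t-t')+\frac{\alpha}{2\tau_c}e^{-|t-t'|/\tau_c}\Big].
\label{corr}
\end{equation}
For an integrate-and-fire (IF) neuron with a hard threshold and a general leak $f(V)$ they obtained
\begin{equation}
\nu_{out}\simeq\nu_{eff}+\nu_1\sqrt{\tau_c},
\label{law}
\end{equation}
where $\nu_{eff}$ is the rate for white noise of variance $\sigma_{eff}^2=\sigma_w^2(1+\alpha)$ (Moreno and Parga, 2002; Moreno-Bote et al., 2008, Appendix F). The derivation is a formal expansion and gives $\nu_1$ to first order in $\alpha$. Both terms depend on the leak only through its primitive, and the law was put forward as universal, provided that the integrals in it exist.

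Square root corrections are also known for purely colored noise and smooth leaks (Doering et al., 1987; K{\l}osek and Hagan, 1998; Brunel and Sergi, 1998; Schuecker et al., 2015; van Vreeswijk and Farkhooi, 2019). Walter et al.\ (2021) treated white plus colored noise in a potential, perturbatively in the colored part. For singular drifts, Ling et al.\ (2022) proved a Wong--Zakai theorem in $L^q$ with $q\ge2$, in which the drift is smoothed together with the noise. To our knowledge, the regularity that eq.~(\ref{law}) actually requires has not been identified.

The question addressed here is therefore: for which leaks is eq.~(\ref{law}) true, and how badly can it fail for the others? The obstruction turns out to be the correlation ratchet, by which colored noise produces a net drift in an asymmetric periodic potential (Magnasco, 1993; Millonas and Dykman, 1994; Bartussek et al., 1996). That effect is well known. We show that it acts on structure of the leak at scale $\sqrt{\tau_c}$ and that it sets the exact limits of the theory.

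After presenting the model (Sec.~2), we derive an exact scalar equation from the Fokker--Planck equation (Sec.~3). We then give an error bound for eq.~(\ref{law}), valid for each $\alpha>0$, and the corresponding lower bounds (Sec.~4). The thresholds are collected in Sec.~5. Finally we construct neurons with prescribed tuning to $\tau_c$ (Sec.~6). The estimates are proved in the appendices.

\section{Model}

The voltage obeys
\begin{equation}
\dot V=-f(V)+\mu+\sigma_w\eta_1+\sigma_w\sqrt{\frac{\alpha}{2\tau_c}}\,y,
\qquad
\dot y=-\frac{y}{\tau_c}+\sqrt{\frac2{\tau_c}}\,\eta_2,
\label{model}
\end{equation}
with independent unit white noises $\eta_1,\eta_2$ and fixed $\alpha>0$. This current has correlation function (\ref{corr}). We choose voltage units so that $\sigma_{eff}^2=2$, put the threshold at $0$ and the reset at $H<0$, and write
\[
\delta=\sqrt{\tau_c},\qquad D=\frac1{1+\alpha},\qquad a=\sqrt{1-D}.
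\]
After each refractory period, $y$ is redrawn from the standard normal law. Moreno-Bote et al.\ (2008) use the same condition to describe $\tau_c\ll\tau_{ref}$. Thus $\nu_{out}=1/(\tau_{ref}+T)$, where $T$ is the mean time to reach threshold from $V=H$ with $y$ normal.

Define the potential $U$ by $dU/dv=f-\mu$. Fix $\beta>0$ and $v_0<H$. We call $U$ \emph{admissible} if
\[
U(v)=-2\beta v+W(v),\qquad W\text{ is continuous on }(-\infty,0],\qquad W=0\text{ for }v\le v_0 .
\]
So the drift is constant below an arbitrarily low voltage $v_0$.

The model makes sense even if $U$ is not differentiable. Following Zvonkin (1974), put $Z=\int_0^Ve^{U/D}dv$. The first equation in (\ref{model}) becomes
\begin{equation}
\dot Z=e^{U(V)/D}\big(\sqrt{2D}\,\eta_1+ay/\delta\big)
\label{zv}
\end{equation}
in the It\^o sense. The pair $(Z,y)$ has continuous, non-degenerate coefficients and cannot explode, so its law is well defined (Stroock and Varadhan, 1979).

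The two integrals that enter eq.~(\ref{law}) are
\[
T_0[U]=\int_H^0dv\int_{-\infty}^v du\;e^{U(v)-U(u)},\qquad
T_1[U]=\int_{-\infty}^0du\;e^{U(0)-U(u)} .
\]
They are finite for every admissible $U$, and $\nu_{eff}=1/(\tau_{ref}+T_0)$.

\section{Transforming the Fokker--Planck equation into a scalar equation}

Let $x=v/\delta$ and $x_H=H/\delta$. Primes denote $\partial_x$, and $U$ is regarded as a function of $x$ when convenient. Brackets denote the average over a standard normal $y$, and $N=-\partial_y^2+y\partial_y$. The stationary Fokker--Planck equation (FPE) for the density $\rho$, taken relative to the normal law, is
\begin{equation}
j'+N\rho=J',\qquad j=-De^{-U/D}(e^{U/D}\rho)'+ay\rho,\qquad J=\delta\,\mathbf 1_{x>x_H}.
\label{fpe}
\end{equation}
Let $\mathcal H$ be the space of functions $u$ that vanish at threshold and have $\int\av{u'^2+u_y^2+u^2}dx<\infty$.

\begin{lemma}\label{wp}
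For every admissible $U$ and $\delta>0$, the FPE has a unique weak solution with $e^{W/D-\beta v}\rho\in\mathcal H$. Moreover $T=\delta\int\av\rho\,dx$, and $T$ is jointly continuous in $\delta$ and in $W$ with the uniform norm.
\end{lemma}

The proof is in Appendix A. Now split $U=\bar U+R$, where $\bar U$ is Lipschitz and $R$ vanishes at threshold and at very low voltages. Set
\[
b=\bar U',\qquad \kappa=e^{-R/D}=1+r,\qquad \rho=\kappa\,\big(p(x)+\phi(x,y)\big),\qquad\av\phi=0 .
\]
The flux is then $j=\kappa(-D\partial_x-b+ay)(p+\phi)$, which contains no derivative of $R$. For a function $\phi$ of zero mean, write $\phi_1=\av{y\phi}$ and $\phi_2=\av{(y^2-1)\phi}$. Let $Q$ subtract the mean in $y$, and define
\[
\A\phi=-D\phi''+aQ(y\phi')+N\phi+\frac{a^2}{D}\phi_1y,\qquad
\Sop\phi=a^2\phi_2-aD\phi_1' .
\]
The average of the FPE gives $\av j=J$, which is eq.~(\ref{ep}) below. Applying $Q$ to the FPE and eliminating $p'$ gives eq.~(\ref{ephi}):
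\begin{align}
Dp'&=-bp+a\phi_1-J/\kappa,\label{ep}\\
\A\phi&=\frac aD\,y\,(bp+J/\kappa)-ay(rp)'+\mathcal E\phi.\label{ephi}
\end{align}
Here $\mathcal E\phi=[r(D\phi'-aQ(y\phi))+\kappa b\phi]'-rN\phi$, and $p$ and $\phi$ vanish at $x=0$.

The useful scalar is $P=Dp+a\av{yj}$, an analogue of the pressure of active particles (Solon et al., 2015). Since $\av{yj}'=-\kappa\phi_1$, it satisfies the exact equations
\begin{equation}
P'+bP=-J/\kappa+bs-ar\phi_1,\qquad
s:=P-p=a^2rp+\kappa(\Sop\phi-ab\phi_1).
\label{eP}
\end{equation}
The left side is the white noise operator with renormalized variance. The terms $bs-ar\phi_1$ look quadratic in the local oscillation of $U$. However, a reflection symmetry makes their quadratic part the derivative of a small function (Lemma~\ref{quad}). Only the cubic part accumulates between reset and threshold.

\section{Output firing rate for short $\tau_c$}

\subsection{An error bound in terms of the cubic variation}

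Let $\omega_k$ be the oscillation of $W$ on $[(k-1)\delta,k\delta]$, for integers $k\le0$. Put
\[
\omega=\max_k\omega_k,\qquad \Omega=\sum_k\omega_k^3 .
\]

\begin{theorem}\label{upper}
For each $\alpha>0$ there is a number $\ell\ge\alpha/(1+\alpha)$, depending only on $\alpha$, with the following property. For each $M$ there are $C,\e_0>0$ such that every admissible potential with $|W|\le M$, $\Omega\le M$ and $\delta+\omega\le\e_0$ satisfies
\begin{equation}
|\Delta|\le C(\Omega+\delta\omega+\delta^2),\qquad \Delta:=T-T_0[U]-\ell\,\delta\,T_1[U].
\label{main}
\end{equation}
The constants depend only on $M,\alpha,\beta,H$. As $\alpha\to0$, $\ell=\alpha+O(\alpha^2)$.
\end{theorem}

The proof is in Appendices B and C. Whenever $\Delta=o(\delta)$ we obtain
\begin{equation}
\nu_{out}=\nu_{eff}-\ell\,\nu_{eff}^2\,T_1\sqrt{\tau_c}+o(\sqrt{\tau_c}).
\label{law2}
\end{equation}
To first order in $\alpha$, the coefficient is that of Moreno-Bote et al.\ (2008). The bound on $\ell$ shows that it is nonzero for every $\alpha>0$.

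\subsection{The drift generated by a ripple in the leak}

Let $U_0$ be admissible and Lipschitz. Let $B(x)=\sum_\xi B_\xi e^{i\xi x}$ be a real finite sum with nonzero real frequencies. A \emph{ripple} of profile $B$, amplitude $\gamma$ and length $n$, with $2\le n\le|H|/\delta$, is the perturbation
\begin{equation}
\frac{dU}{dv}=\frac{dU_0}{dv}+\frac\gamma\delta\,B(v/\delta)\,\vartheta(v).
\label{ripple}
\end{equation}
The cutoff $\vartheta$ is smooth and supported in $[H,H+n\delta]$. It rises monotonically to $1$ within a distance $\delta$, stays there, and falls in the same way. Integration by parts gives $|U-U_0|\le C\gamma$, with $C$ depending only on $B$. Let $\Gamma$ be the continuous ramp that is $0$ below $H$, is $1$ above $H+n\delta$, and is linear in between.

With $\Sigma(t)=t-a^2(1-e^{-t})$, define
\begin{align}
\mathcal G(\xi,\xi')&=\int_0^\infty\!\!\int_0^\infty
e^{-\xi^2\Sigma(t)-\xi'^2\Sigma(t')-a^2\xi\xi'(1-e^{-t})(1-e^{-t'})}\,dt\,dt',\nonumber\\
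J_3(B)&=-\sum_{\xi_1+\xi_2+\xi_3=0}B_{\xi_1}B_{\xi_2}B_{\xi_3}\;\xi_1\xi_3\;\mathcal G(-\xi_3,\xi_1).
\label{J3}
\end{align}

\begin{proposition}\label{rip}
Fix $U_0$, $B$ and $M$. Suppose that $\delta\le\gamma$, $n\gamma^3\le M$, and $\gamma$ is small enough. Put $\tilde U=U-n\gamma^3J_3(B)\,\Gamma$. Then
\begin{equation}
T=T_0[\tilde U]+\ell\delta\,T_1[\tilde U]+O(\delta\gamma+\gamma^3+n\delta\gamma^2+n\gamma^4).
\label{ripT}
\end{equation}
This is uniform over the profiles $B(\theta x)$ with $\theta$ in a compact subset of $(0,\infty)$.
\end{proposition}

The proof is in Appendix D. Thus a ripple of height $O(\gamma)$ acts as a ramp of height $n\gamma^3|J_3|$.

For $B=2\cos\xi x+2u\cos2\xi x$, eq.~(\ref{J3}) gives
\begin{equation}
J_3(B)=uF(\xi),\qquad F(\xi)=2\xi^2\big[4\mathcal G(2\xi,\xi)-\mathcal G(-\xi,\xi)\big].
\label{F}
\end{equation}
We need to know that $F$ is not identically zero. The integrand of $\mathcal G$ is $e^{-D\xi^2t-D\xi'^2t'}$ times a Gaussian characteristic function (Appendix D.2). Hence $0<\mathcal G\le(D\xi\xi')^{-2}$, and $F$ is continuous on $(0,\infty)$. For large $\xi$ and fixed $\xi'/\xi$, rescale both times by $\xi^{-2}$. The characteristic function is $1-\frac{a^2}2(\xi t+\xi't')^2$, up to $\xi^{-4}$ times a polynomially bounded remainder. Therefore
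\[
\mathcal G(\xi,\xi')=\frac1{(D\xi\xi')^{2}}\Big[1-\frac{a^2}{D^2}\Big(\frac1{\xi^{2}}+\frac1{\xi'^{2}}+\frac1{\xi\xi'}\Big)+O(\xi^{-4})\Big].
\]
It follows that
\begin{equation}
|F(\xi)|\le C\xi^{-2},\qquad F(\xi)=-\frac{3a^2}{2D^4\xi^4}+O(\xi^{-6})\quad(\xi\to\infty).
\label{Fasy}
\end{equation}

\subsection{Lower bounds on the error}

\begin{theorem}\label{lower}
Fix $\alpha>0$. For admissible potentials, the following hold as $\delta\to0$.

(a) If $W\in C^h$ with $1/3\le h\le1$, then $\Delta=O(\delta^{3h-1})$. For each $1/3\le h<1$ there is $W\in C^h$ with
\[
\limsup\;\Delta/\delta^{3h-1}>0 .
\]

(b) If $dW/dv\in L^q$ with $1\le q<2$, then $\Delta=o(\delta^{3-3/q})$. For each such $q$ there is $W$ with $dW/dv\in L^q$ and
\[
\limsup\;\Delta\,\log^5(1/\delta)/\delta^{3-3/q}>0 .
\]
\end{theorem}

Here $h=1$ means Lipschitz.

\begin{proof}
In case (a), $\omega_k\le C\delta^h$ and only $O(1/\delta)$ of the $\omega_k$ are nonzero. In case (b), $\omega_k$ is at most $\delta^{1-1/q}$ times the $L^q$ norm of $dW/dv$ on the $k$-th interval. These norms tend to zero uniformly, and their $q$-th powers have a fixed sum. So $\omega=o(\delta^{1-1/q})$ and $\Omega=o(\delta^{3-3/q})$. Both upper bounds follow from Theorem~\ref{upper}.

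For the lower bounds, use eqs.~(\ref{F}) and (\ref{Fasy}) to fix $B$ with $J_3(B)=-1$. Suppose $|W|\le1$ and $z\ge0$. Since $\Gamma$ is nondecreasing, $T_1[U+z\Gamma]\ge T_1[U]$. Also $T_0[U+z\Gamma]\ge T_0[U]+c_1z$ with $c_1=c_1(\beta,H)>0$, as one sees from the region $u<H$, $v>H/2$ of the integral. Proposition~\ref{rip} gives
\begin{equation}
\Delta\ge c_1n\gamma^3-C(U_0)\,(\delta\gamma+\gamma^3+n\delta\gamma^2+n\gamma^4).
\label{lb}
\end{equation}
Choose
\[
\text{(a)}\ \ \gamma=\delta^h,\ \ n=|H|/\delta;\qquad
\text{(b)}\ \ \gamma=\frac{\delta^{1-1/q}}{\log^2(1/\delta)},\ \ n=\log(1/\delta).
\]
In both cases the last term of eq.~(\ref{lb}) is $o(n\gamma^3)$.

Start from $W=0$ and add such ripples one at a time, at scales $\delta_i\le\delta_{i-1}/2$. At step $i$ the previous partial sum serves as $U_0$. Take $\delta_i$ so small that the new partial sum has $|W|<1$ and $\Delta>c_1n_i\gamma_i^3/2$ at $\delta=\delta_i$. By Lemma~\ref{wp}, this inequality holds on a closed uniform neighbourhood of that partial sum. We choose all later scales small enough to remain in it.

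In case (a), the $i$-th summand has size $O(\delta_i^h)$ and slope $O(\delta_i^{h-1})$. The increment of the sum over a distance $t$ is at most $C\sum_i\min(\delta_i^h,t\delta_i^{h-1})\le Ct^h$. In case (b), its derivative has $L^q$ norm $O(1/\log(1/\delta_i))$, which we make summable.
\end{proof}

\section{Summary of the analytical results}

Table~1 lists the consequences of Theorem~\ref{lower}. The entries outside its parameter ranges follow by inclusion of the function classes. For $h<2/3$ or $q<3/2$ the examples make $(\nu_{out}-\nu_{eff})/\sqrt{\tau_c}$ unbounded, so no other choice of coefficient repairs the law.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}\hline
\emph{Class} & $\nu_{out}\to\nu_{eff}$ & $\sqrt{\tau_c}$ law, eq.~(\ref{law2})\\ \hline
$W\in C^h$, $2/3<h\le1$ & always & always\\
$W\in C^h$, $1/3<h\le2/3$ & always & can fail\\
$W\in C^h$, $0<h\le1/3$ & can fail & can fail\\ \hline
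$dW/dv\in L^q$, $q\ge3/2$ & always & always\\
$dW/dv\in L^q$, $1\le q<3/2$ & always & can fail\\ \hline
\end{tabular}
\caption{Validity of the short $\tau_c$ theory for the model of Sec.~2, for each fixed $\alpha>0$. The integrals $T_0$ and $T_1$ are finite in every row.}
\end{table}

\section{The effect of the correlation time on the firing response can be arbitrary}

Equation (\ref{law2}) says that a small loss of synchrony lowers the rate. We now show that the fine structure of the leak can produce any dependence on $\tau_c$.

\begin{theorem}\label{tune}
Fix $\alpha>0$.

(a) Let $U_0$ be admissible and Lipschitz, let $T^*$ be positive and continuous on $[1,\Lambda]$, and let $\varepsilon>0$. There is $C$ such that, for every sufficiently small $\tau$, one can add to the leak a smooth function $\tilde f$ supported in $[H,0]$ for which
\[
|T(\tau_c)-T^*(\tau_c/\tau)|<\varepsilon\qquad\text{for all }\tau_c\in[\tau,\Lambda\tau],
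\]
and
\[
\Big|\int_H^v\tilde f\Big|\le C\tau^{1/6},\qquad|\tilde f|\le C\tau^{-1/3},\qquad|d\tilde f/dv|\le C\tau^{-5/6}.
\]

(b) There is one admissible potential, with $W\in C^h$ for all $h<1/3$, such that every positive continuous function on $[1,\infty)$ is a locally uniform limit of the functions $t\mapsto T(t\tau_i)$ along some sequence $\tau_i\to0$.
\end{theorem}

In part (a), the perturbation changes the response to any fixed white noise input by a relative amount $O(\tau^{1/6})$. Also $\tau_c\sup|d\tilde f/dv|\to0$, so the correlation time is short compared with every local time constant that $\tilde f$ introduces. Neither fact restricts the response to correlated input.

\begin{proof}
(a) Put $\delta_0=\sqrt\tau$ and $\delta=\theta\delta_0$, with $\theta\in[1,\sqrt\Lambda]$. Let $\Gamma$ be the ramp across $[H,0]$. The function $z\mapsto T_0[U_0+z\Gamma]$ increases continuously and strictly from $0$ to $\infty$. So there is a continuous $z(\theta)$ with $T_0[U_0+z(\theta)\Gamma]=T^*(\theta^2)$.

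We claim that the functions $\theta\mapsto\theta^2F(\xi\theta)$, $\xi>0$, span a dense subspace of $C[1,\sqrt\Lambda]$. By eq.~(\ref{Fasy}), $F_*(t)=e^{3t}F(e^t)$ is integrable and not identically zero. If a signed measure $\pi$ annihilates all these functions, then
\[
\int F_*(t+\log\theta)\,\theta^{-1}\pi(d\theta)=0\qquad\text{for all }t .
\]
Taking Fourier transforms, the entire function $\xi\mapsto\int\theta^{i\xi-1}\pi(d\theta)$ vanishes on an interval. Hence $\pi=0$, which proves the claim.

We can therefore approximate $z(\theta)$ uniformly by a finite sum $-|H|\theta^2\sum_iu_iF(\xi_i\theta)$. By continuity we may take the $\xi_i$ rationally independent. Put
\[
B(x)=\sum_i(2\cos\xi_ix+2u_i\cos2\xi_ix),\qquad
\tilde f(v)=\delta_0^{-2/3}B(v/\delta_0)\,\vartheta(v),
\]
where $\vartheta$ rises and falls within $\delta_0$ of the ends of $[H,0]$ and has slope $O(1/\delta_0)$. The three bounds on $\tilde f$ follow.

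Three frequencies of $B$ can sum to zero only if they have the same index $i$. So the profile $B(\theta x)$ has $J_3=\sum_iu_iF(\xi_i\theta)$. At $\delta=\theta\delta_0$, the function $\tilde f$ is a ripple with this profile, with $\gamma=\theta\delta_0^{1/3}$ and $n\gamma^3=|H|\theta^2$. Proposition~\ref{rip} gives, uniformly in $\theta$,
\[
T=T_0\Big[U_0-|H|\theta^2\sum_iu_iF(\xi_i\theta)\,\Gamma\Big]+O(\delta_0^{1/3}).
\]

(b) Take a sequence $T_i^*$ that is dense among the positive continuous functions for locally uniform convergence, with each term repeated infinitely often. Apply (a) successively, with target $T_i^*$, window $\Lambda=i+1$, tolerance $1/i$ and $\tau_i<1/i$. The added potential has $C^h$ norm $O(\tau_i^{(1/3-h)/2})$. We can thus make this norm at most $2^{-i}$ for $h=1/3-1/(i+3)$. By Lemma~\ref{wp} and compactness of the windows, later additions can be taken so small that the $i$-th approximation persists with tolerance $2/i$.
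\end{proof}

\section{Discussion}

For the model of Sec.~2, the main conclusions are the following.
\begin{itemize}
\item The $\sqrt{\tau_c}$ law holds at every positive correlation magnitude for all leaks locally in $L^{3/2}$. The exponent $3/2$ cannot be lowered.
\item The renormalization of the variance holds for all potentials of H\"older exponent above $1/3$, including Brownian ones. It can fail at $1/3$.
\item Smooth neurons with nearly identical responses to white noise can have arbitrarily different tuning to short correlation times.
\end{itemize}

The exponent $1/3$ comes from adding $1/\delta$ cubes of size $\delta^{3h}$. The same count gives Onsager's exponent for energy conservation in fluids (Constantin et al., 1994). Theorem~\ref{tune} is related to the tailoring of current reversals in ratchets. There, it has been suggested that any number of reversals can be placed at prescribed parameter values (Kostur and {\L}uczka, 2001; Reimann, 2002, Sec.~3.6). Here a whole response curve is approximated.

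The examples need large, rapidly varying leaks and are not proposed as biophysical models. The lower bounds of Theorem~\ref{lower} hold along sequences of correlation times, and in $L^q$ they match the upper bounds only up to logarithms. We have not treated negative correlations, a current that keeps its value across spikes, or a leak that is unbounded as $V\to-\infty$. In particular, the linear leak is covered only after truncation at an arbitrarily low voltage.

\appendix
\vspace{1cm}
\noindent{\LARGE\bf Appendices}

\section{The FPE and the mean passage time}

We prove Lemma~\ref{wp}. In this appendix only, primes denote $\partial_v$ and $\kappa=e^{-W/D}$. With $\rho=\kappa g$, the weak FPE asks for $g\in e^{\beta v}\mathcal H$ such that
\[
\mathcal B(g,\psi):=\int\kappa\av{(Dg'-2\beta g-ayg/\delta)\psi'+\delta^{-2}g_y\psi_y}\,dv=\av{\psi(H,\cdot)}
\]
for all $\psi\in e^{-\beta v}\mathcal H$. The form is bounded, because $\|yu\|\le2\|u_y\|+\|u\|$ in the Gaussian $L^2$ norm. Using $\av{yu^2}=2\av{uu_y}$, we find
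\[
\mathcal B(e^{\beta v}u,e^{-\beta v}u)=\int\kappa\av{Du'^2+(u_y/\delta+a\beta u)^2+\beta^2u^2-(2\beta+ay/\delta)uu'}\,dv .
\]
The first three terms are coercive on $\mathcal H$. In the last one, approximate $\kappa$ uniformly by a smooth function equal to $1$ below $v_0-1$, and integrate that part by parts. This gives the lower bound $C^{-1}\|u\|_{\mathcal H}^2-C\int_{v_0-1}^0\av{u^2}dv$. The last form is compact on $\mathcal H$, so the problem is Fredholm of index zero.

Let $t_*$ be the passage time and $\mathcal L$ the generator. For bounded measurable $\varphi$ and $\lambda>0$, put
\[
\psi(v,y)=\mathbb E_{v,y}\int_0^{t_*}e^{-\lambda t}\varphi(V_t,y_t)\,dt .
\]
In the coordinates of eq.~(\ref{zv}), $\psi$ is locally in $W^{2,q}$ up to the threshold for all finite $q$, vanishes there, and solves $(\lambda-\mathcal L)\psi=\varphi$. This follows by exhaustion from the $W^{2,q}$ theory for continuous elliptic coefficients (Gilbarg and Trudinger, 1983, Theorems 9.11, 9.13 and 9.15) and It\^o's formula for Sobolev functions (Krylov, 1980, Sec.~2.10).

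Both $\psi$ and $\mathcal L\psi$ are bounded. Multiply the equation by $\kappa e^{2\beta v}\psi$ times a squared cutoff and integrate. The Cauchy--Schwarz inequality gives $\psi\in e^{-\beta v}\mathcal H$. By density of compactly supported $g$,
\begin{equation}
\mathcal B(g,\psi)=\int\av{\rho\,(\varphi-\lambda\psi)}\,dv\qquad\text{for all }g\in e^{\beta v}\mathcal H .
\label{dual}
\end{equation}

Suppose that $\rho$ solves the homogeneous problem. Take $\varphi=\operatorname{sign}\rho$ and $\lambda=1$. Since $|\psi|\le1-\mathbb Ee^{-t_*}<1$, eq.~(\ref{dual}) forces $\rho=0$. The FPE therefore has a unique solution.

For that solution take $\varphi=1$. Then $\av{\psi(H,\cdot)}=\int\av{\rho\,\mathbb Ee^{-\lambda t_*}}dv$, which stays bounded as $\lambda\to0$. So $T<\infty$. The probability of never firing is thus a nonnegative $\mathcal L$-harmonic function that vanishes on $v=H$. By the strong maximum principle it vanishes everywhere. Letting $\lambda\to0$ gives $T=\int\av\rho dv$. Finally, $\mathcal B$ depends continuously in norm on $(W,\delta)$, and hence so do $g$ and $T$. \qed

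\section{Properties of the operator $\A$}

\subsection{Local estimates}

Let $I_k=[k-1,k]$. For $\av\phi=0$, put $|\phi|_k^2=\int_{I_k}\av{\phi'^2+\phi_y^2}dx$. By the Gaussian Poincar\'e inequality, this also controls $\int_{I_k}\av{(1+y^2)\phi^2}dx$ and $\sup_{I_k}\av{\phi^2}$.

For a positive sequence $w=(w_k)$ we use the following conventions.
\begin{itemize}
\item $\phi=O(w)$ means $|\phi|_k\le Cw_k$.
\item A source term is $O(w)$ if its pairing with each compactly supported test function $\psi$ of zero mean is at most $C\sum_kw_k|\psi|_k$.
\item A function of $x$ is $O(w)$ if its $L^2(I_k)$ norm is at most $Cw_k$. It is \emph{uniformly} $O(w)$ if the same holds for its supremum on $I_k$.
\end{itemize}

\begin{lemma}\label{loc}
There is $c>0$, depending only on $\alpha$, with the following property. Suppose that $w_{k\pm1}\le e^cw_k$. Work on the line, or on $x<0$ with $\phi(0)=0$. Then for each source that is $O(w)$, the equation $\A\phi=\text{source}$ has a solution $\phi=O(w)$. It is the only solution that is $O(e^{c|k|})$. The same holds for $\A-\mathcal E$ when $\sup(|b|+|r|)$ is small.
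\end{lemma}

\begin{proof}
The bilinear form of $\A$ is bounded, and its part $a\int\av{y\phi'\psi}$ is antisymmetric. On the diagonal the form therefore equals
\[
\mathcal Q(\phi)=\int\Big(\av{D\phi'^2+\phi_y^2}+\frac{a^2}D\phi_1^2\Big)dx\ \ge\ D\sum_k|\phi|_k^2 .
\]
We use the conjugation method of Combes and Thomas (1973). Conjugation by $e^{2c|x-k|}$ changes the form by $O(c)$ in norm, and $\mathcal E$ changes it by $O(\sup(|b|+|r|))$. The form remains coercive. The Lax--Milgram theorem gives a unique solution in the weighted space, with
\[
\sum_le^{-4c|l-k|}|\phi|_l^2\le C\sum_le^{-4c|l-k|}w_l^2\le Cw_k^2 .
\]
The weighted space is the same for all $k$, so the solution is too.
\end{proof}

We will also use the product rule
\begin{equation}
\A(p\Phi)=p\A\Phi+\mathcal C(p',\Phi),\qquad
\mathcal C(u,\Phi)=-D(u\Phi)'-Du\Phi'+auQ(y\Phi).
\label{prod}
\end{equation}
If $u$ is uniformly $O(w)$ and $\Phi=O(\tilde w)$, then the source $\mathcal C(u,\Phi)$ is $O(w\tilde w)$. In addition, the definitions give
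\begin{equation}
aD\av{y\,\A\Phi}=D(\Sop\Phi)'+a\Phi_1 .
\label{first}
\end{equation}

\subsection{The boundary solution}

Let $\chi$ be the solution of $\A\chi=0$ on $x<0$ with $\chi(0)=ay$ and finite energy. It exists by Lemma~\ref{loc}, after subtracting $ay\vartheta(x)$ for a cutoff with $\vartheta(0)=1$. By eq.~(\ref{first}), $\Sop\chi$ is continuous. Define
\[
\ell=-\Sop\chi(0)=aD\chi_1'(0).
\]
Integration by parts shows that the form of $\A$ on the pair $(\chi,ay\vartheta)$ equals $\ell$. Since $\chi-ay\vartheta$ vanishes at $0$, the form has the same value on $(\chi,\chi)$. There the antisymmetric part contributes $\frac12a^3\av{y^3}=0$. Hence
\[
\ell=\mathcal Q(\chi)\ge\int(D\chi_1'^2+\chi_1^2/D)\,dx\ge\chi_1(0)^2=a^2 .
\]
The function $\chi^0=aye^{x/D}$ has $\mathcal Q(\chi^0)=a^2$ and is $\mathcal Q$-orthogonal to all functions that vanish at $0$. Also $\A\chi^0=(a^2/D)(y^2-1)e^{x/D}$. By coercivity,
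\[
\ell=a^2+\mathcal Q(\chi-\chi^0)=a^2+O(a^4)\qquad(\alpha\to0).
\]
As $a^2=\alpha/(1+\alpha)$, this proves the statements about $\ell$ in Theorem~\ref{upper}.

\section{Short $\tau_c$ expansion for a rough potential}

\subsection{Setting}

We work under slightly more general assumptions, so that Appendix D can use the same estimates. Suppose that $|W|\le M$ and that there are numbers $\omega_k\ge0$ with
\[
|b|+|R|\le M(\delta+\omega_k)\ \text{ on }I_k,\qquad\sum_k\omega_k^3\le M .
\]
For Theorem~\ref{upper}, take $\bar U$ to be the linear interpolation of $U$ at integer $x$, enlarging $M$ if needed. Extend $b$, $r$ and $\omega_k$ by zero to the right of the threshold.

In the manner of the frequency envelopes of Tao (2001), put
\[
\e_k=\delta+\sup_le^{-c|k-l|/8}\omega_l,\qquad\e_*=\sup_k\e_k=\delta+\max_k\omega_k .
\]
Then $\e_{k\pm1}\le e^{c/8}\e_k$ and $\sum_k(\e_k-\delta)^i\le C\sum_k\omega_k^i$ for $i=2,3,4$. For $k\le0$ define also
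\[
m_k=\exp\Big(\beta\delta k+L\sum_{k<l\le0}\e_l^3\Big),\qquad d_k=e^{-c|k|}+e^{-c|k-x_H|}.
\]
The constant $L$ is fixed in Sec.~C.5, and until then no constant depends on it. We take $\e_*$ small enough, given $L$, that $m_{k\pm1}\le e^{c/8}m_k$. All weights used below then satisfy the hypothesis of Lemma~\ref{loc}. Note that $J=O(\delta m)$ and $d\le Cm$.

\subsection{Cancellation of the quadratic term}

On the whole line, let $\Phi=O(\e)$ solve $\A\Phi=(a/D)\,y\,(b-Dr')$. Define
\[
e_2=b\,(a^2r+\Sop\Phi)-ar\Phi_1,\qquad E(x)=\int_x^\infty e_2 .
\]

\begin{lemma}\label{quad}
$E$ is uniformly $O(\e^2)$.
\end{lemma}

\begin{proof}
First take any bounded $b,r$ of compact support. By translation invariance,
\[
a\Phi_1=K(b-Dr'),\qquad\Sop\Phi=\tilde K(b-Dr')
\]
for real Fourier multiplier operators $K:H^{-1}\to H^1$ and $\tilde K:H^{-1}\to L^2$. The operator $\A$ commutes with $(x,y)\mapsto(-x,-y)$. So the symbol of $K$ is even and that of $\tilde K$ is odd. Thus $K$ is symmetric, while $\tilde K$ and $\partial_xK$ are antisymmetric. Equation (\ref{first}) says that $D\partial_x\tilde K=a^2-K$. In terms of the $L^2(\mathbb R)$ inner product,
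\[
\int e_2=a^2(b,r)+(b,\tilde Kb)-(b,(a^2-K)r)-(r,Kb)+D(r,\partial_xKr)=0 .
\]

Now return to the actual $b,r$ and fix $x\in I_k$. Apply this identity to their restrictions to $(x,\infty)$, and call the corresponding solution $\Phi^+$. Subtracting,
\[
E(x)=\int_x^\infty\big[b\,\Sop(\Phi-\Phi^+)-ar(\Phi-\Phi^+)_1\big].
\]
The source of $\Phi-\Phi^+$ involves only the cells $l\le k$, where $\e_l\le\e_ke^{c(k-l)}$. Lemma~\ref{loc} gives $|\Phi-\Phi^+|_l\le C\e_ke^{c(k-l)}$ for all $l$. Hence $|E(x)|\le C\sum_{l\ge k}\e_l\e_ke^{c(k-l)}\le C\e_k^2$.
\end{proof}

\subsection{The scalar equation}

Let $X=1+\sup_k\sup_{I_k}|p|/m_k$, which is finite by Lemma~\ref{wp}. Applying Lemma~\ref{loc} to eq.~(\ref{ephi}) gives $\phi=O(Xm\e)$. By eqs.~(\ref{ep}) and (\ref{eP}), the functions $p'$ and $P'=-bp-J/\kappa-ar\phi_1$ are uniformly $O(Xm\e)$, and $s=O(Xm\e)$. Since $s'=P'-p'$, the bound on $s$ is uniform too.

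Let $\zeta=O(\delta m)$ solve $\A\zeta=(a/D)yJ$ on $x<0$, with $\zeta(0)=0$. Let $\tilde J$ be a smoothing of $J$ on the unit scale that vanishes at $0$ and equals $J$ at distance more than $1$ from $0$ and $x_H$. Since $\A y=y/D$, Lemma~\ref{loc} gives $\zeta-a\tilde Jy=O(\delta d)$. Thus
\[
\zeta_1=aJ+O(\delta d),\qquad\Sop\zeta=O(\delta d).
\]
The function $\phi-p\Phi-\zeta$ vanishes at threshold, because $p(0)=0$. By eqs.~(\ref{ephi}) and (\ref{prod}),
\begin{equation}
\A(\phi-p\Phi-\zeta)=\frac aDyJ(\kappa^{-1}-1)+\mathcal E\phi-ayrp'-\mathcal C(p',\Phi).
\label{rem}
\end{equation}
The right side is $O(Xm\e^2)$, and so $\phi=p\Phi+\zeta+O(Xm\e^2)$. Consequently
\[
bs-ar\phi_1=p\,e_2-a^2rJ+O(Xm\e^3+\delta\e_*d).
\]
Replacing $p$ by $P$ here costs $O(Xm\e^3)$. Also $\kappa^{-1}+a^2r=e^R+O(\e^2)$. Equation (\ref{eP}) becomes
\begin{equation}
P'+(b-e_2)P=-Je^R+O(w),\qquad w=Xm\e^3+\delta\e_*d .
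\label{ode}
\end{equation}

\subsection{The value at threshold}

Let $Y=\sup_ke^{-c|k|}\sup_{I_k}|p|<\infty$. By Lemma~\ref{loc} and eq.~(\ref{ep}), both $\phi$ and $p'$ are $O((\e_*Y+\delta)e^{c|k|})$. Integrating from $p(0)=0$ gives $Y\le C(\e_*Y+\delta)$, and hence $Y\le C\delta$.

The difference $J-\delta$ is supported on $x\le x_H$, and $e^{-c|x_H|}\le C\delta$. So eq.~(\ref{ephi}) gives
\[
\A\big(\phi-\delta(ay-\chi)\big)=O(\delta\e_*e^{c|k|}).
\]
On $I_0$ we therefore have $\phi=\delta(ay-\chi)+O(\delta\e_*)$. There, eqs.~(\ref{ep}) and (\ref{eP}) give
\[
s=-\delta\,\Sop\chi+O(\delta\e_*),\qquad s'=P'-p'=\frac aD\delta\chi_1+O(\delta\e_*).
\]
By eq.~(\ref{first}), $(\Sop\chi)'=-a\chi_1/D$. Thus $s+\delta\Sop\chi$ is $O(\delta\e_*)$ in $H^1(I_0)$, and
\begin{equation}
P(0)=s(0)=\ell\delta+O(\delta\e_*).
\label{bc}
\end{equation}

\subsection{Closing the estimate}

The function $\bar U+E+2\beta\delta x$ is bounded, and $E(0)=R(0)=0$. Integrating eq.~(\ref{ode}), we find for $x\in I_k$ that
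\begin{equation}
P(x)=e^{-\bar U(x)-E(x)}\Big[e^{U(0)}P(0)+\int_x^0Je^{U+E}\Big]
+O\Big(\sum_{k\le l\le0}e^{-2\beta\delta(l-k)}w_l\Big).
\label{sol}
\end{equation}
The first term and the contribution of $\delta\e_*d$ are at most $Cm_k$. For the rest,
\[
\sum_{k\le l\le0}e^{-2\beta\delta(l-k)}m_l\e_l^3
\le m_k\sum_{k\le l\le0}\e_l^3\exp\Big(-L\sum_{k<i\le l}\e_i^3\Big)
\le m_k(\e_*^3+1/L).
\]
Since $p=P-s$, we obtain $X\le C+CX(\e_*+1/L)$. Fix $L$ large and then take $\e_*$ small. This gives $X\le C$. Moreover $\sum_{k<l\le0}\e_l^3\le C+4\delta^3|k|$, so $m_k\le Ce^{\beta\delta k/2}$ for small $\delta$.

\subsection{The mean passage time}

By eq.~(\ref{eP}) and $Dr=-R+O(\e^2)$,
\[
\av\rho=P-s+rp=Pe^{-R}+aD\phi_1'-a^2\kappa\phi_2+O(m\e^2).
\]
The integral of $\phi_1'$ is zero. The function $j_2=\av{(y^2-1)j}$ contains no term in $p$, so it is $O(m\e)$. It satisfies $j_2'=-2\kappa\phi_2$, so this bound is uniform. Hence $\int\kappa\phi_2=-j_2(0)/2=O(\e_*)$.

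Insert eqs.~(\ref{bc}) and (\ref{sol}) into $T=\delta\int\av\rho dx$, and remove $E$ from the exponents by Lemma~\ref{quad}. The result is
\begin{equation}
T=T_0[U]+\ell\delta T_1[U]+O\Big(\sum_kw_k+\delta\sum_km_k\e_k^2+\delta\e_*\Big).
\label{fin}
\end{equation}
Finally, $\delta\le\e_k$, $\sum_kd_k\le C$ and $\sum_km_k\e_k^3\le C(\Omega+\delta^2)$. This proves Theorem~\ref{upper}. \qed

\section{The cubic term for a ripple}

\subsection{One more order}

We prove Proposition~\ref{rip}. Let $\mathcal I=[x_H,x_H+n]$. Apply Appendix C with $R=0$, taking $\omega_k=\gamma$ on the cells that meet $\mathcal I$ and $\omega_k=0$ elsewhere. We already know that $X\le C$. With $\lambda=(a\Phi_1-b)/D$, Sec.~C.3 and eq.~(\ref{ep}) give
\[
\phi=p\Phi+O(m(\delta+\e^2)),\qquad p'=p\lambda+O(m(\delta+\e^2)),
\]
the second bound being uniform. On the line, let $\Psi=O(\e^2)$ solve
\[
\A\Psi=(b\Phi)'-\mathcal C(\lambda,\Phi).
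\]
The right side of eq.~(\ref{rem}) is now $(b\phi)'-\mathcal C(p',\Phi)$. By the two bounds above and eq.~(\ref{prod}), it equals $\A(p\Psi)+O(m(\delta\e+\e^3))$. Therefore
\begin{align*}
\phi&=p(\Phi+\Psi)+\zeta+O(m(\delta\e+\e^3)),\\
s&=p\,(\Sop\Phi+\Sop\Psi-a^2\Phi_1^2)+O(\delta d+m(\delta\e+\e^3)).
\end{align*}
By eq.~(\ref{first}), $\Sop\Phi$ is uniformly $O(\e)$. Substituting $p=P(1-\Sop\Phi)+O(m(\delta+\e^2))$ into the last display, eq.~(\ref{eP}) becomes
\begin{equation}
P'+(b-e_2-e_3)P=-J+O\big(m(\delta\e^2+\e^4)+\delta\e_*d\big),
\label{ode3}
\end{equation}
where
\[
e_3=e_3[b]=b\,\big(\Sop\Psi-a^2\Phi_1^2-(\Sop\Phi)^2\big).
\]
By Lemma~\ref{loc}, $e_3[b]$ is the diagonal of a translation-invariant trilinear map on bounded functions. If two arguments are bounded by $1$ and the third is uniformly $O(w)$, with $w$ as in that lemma, then the value is $O(w)$. In particular, $e_3[B]$ is a finite trigonometric sum whose frequencies are sums of three frequencies of $B$.

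\subsection{The mean of the cubic term}

We claim that $\overline{e_3[B]}=J_3(B)$, where the bar denotes the mean over $x$. To identify it, we apply the expansion above to an explicit approximate solution.

For $\xi\ne0$ let $G_\xi=(D\xi^2+ia\xi y+N)^{-1}$. The Feynman--Kac formula gives
\[
G_\xi u(y)=\int_0^\infty e^{-D\xi^2t}\;\mathbb E_y\big[e^{-ia\xi\int_0^ty}\,u(y_t)\big]\,dt,
\]
where $y_t$ now has unit correlation time. In the stationary state, $\int_0^ty$ has variance $2(t-1+e^{-t})$. Its covariance with $\int_t^{t+t'}y$ is $(1-e^{-t})(1-e^{-t'})$. So $\av{G_\xi1}$ is even in $\xi$, and $\av{G_\xi G_{\xi'}1}=\mathcal G(\xi,\xi')$.

Put $\rho^{(0)}=1$. For $k=1,2,3$, let $\rho^{(k)}$ be the finite trigonometric sum in $x$, with no zero frequency, that solves
\[
(-D\partial_x^2+ay\partial_x+N)\rho^{(k)}=(B\rho^{(k-1)})'.
\]
Explicitly,
\begin{align*}
\rho^{(1)}&=\sum_\xi i\xi B_\xi e^{i\xi x}G_\xi1,\\
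\rho^{(2)}&=-\sum_{\xi_1+\xi_2\ne0}(\xi_1+\xi_2)\,\xi_1B_{\xi_1}B_{\xi_2}\,e^{i(\xi_1+\xi_2)x}G_{\xi_1+\xi_2}G_{\xi_1}1 .
\end{align*}
The flux $\av{(-D\partial_x+ay)\rho^{(k)}-B\rho^{(k-1)}}$ is constant in $x$, so it equals its mean $-\overline{B\av{\rho^{(k-1)}}}$. This is $0$ for $k=1$, is $0$ by parity for $k=2$, and is $J_3(B)$ for $k=3$.

Thus $\sum_{k=0}^3\gamma^k\rho^{(k)}$ satisfies eqs.~(\ref{ep})--(\ref{eP}) on the whole line, with $r=0$, $b=\gamma B$ and $J=\gamma^3J_3(B)$, up to terms $O(\gamma^4)$. The derivation of eq.~(\ref{ode3}) used only these equations, Lemma~\ref{loc} and a bound on $p$. Repeat it with $m=1$, $\e=\gamma$ and $\zeta=0$, counting $J=O(\gamma^3)$ as an error in eqs.~(\ref{ep}) and (\ref{ephi}). We obtain
\[
P'+(\gamma B-\gamma^2e_2[B]-\gamma^3e_3[B])P=-\gamma^3J_3(B)+O(\gamma^4).
\]
Here $P=1+O(\gamma)$ uniformly. Divide by $P$ and take the mean. The terms $(\log P)'$ and $B$ drop out, and comparing powers of $\gamma$ proves the claim.

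\subsection{Integration across the ripple}

Return to the potential (\ref{ripple}). On the whole line, $b-\gamma B$ is uniformly $O(\delta+\gamma e^{-c\,{\rm dist}(x,\mathcal I^c)})$. By trilinearity,
\[
e_3[b]=\gamma^3e_3[B]+O\big(\delta\gamma^2+\gamma^3e^{-c\,{\rm dist}(x,\mathcal I^c)}\big)\qquad\text{on }\mathcal I .
\]
Outside $\mathcal I$ we have $b=O(\delta)$, so $e_3[b]=O(\delta\e^2)$. We may therefore replace $e_3$ by $\gamma^3e_3[B]\mathbf 1_{\mathcal I}$ in eq.~(\ref{ode3}). The total error is then $O(w)$ for a sequence with
\[
\sum_kw_k\le C(\delta\gamma+\gamma^3+n\delta\gamma^2+n\gamma^4).
\]

The function $e_3[B]-J_3(B)$ has a bounded primitive. The bound is uniform over the profiles $B(\theta x)$, because the coefficients stay bounded and the nonzero frequencies are $\theta$ times fixed numbers. The integrating factor of the equation is thus $\exp(\tilde U+E+O(\gamma^3))$.

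Since $n\gamma^3\le M$, the difference $\tilde U-U$ is bounded. So eqs.~(\ref{sol}) and (\ref{fin}) hold with $\tilde U$ in place of $U$, with this $w$, and with an additional error $O(\gamma^3)$. Finally, $\e_*\le2\gamma$ and $\delta\sum_km_k\e_k^2\le C(\delta^2+n\delta\gamma^2)$. This gives eq.~(\ref{ripT}). \qed

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

R.~Bartussek, P.~Reimann and P.~H\"anggi. Precise numerics versus theory for correlation ratchets. \emph{Phys. Rev. Lett.} 76:1166, 1996.

N.~Brunel and S.~Sergi. Firing frequency of leaky integrate-and-fire neurons with synaptic current dynamics. \emph{J. Theor. Biol.} 195:87, 1998.

J.~M.~Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Commun. Math. Phys.} 34:251, 1973.

P.~Constantin, W.~E and E.~S.~Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. \emph{Commun. Math. Phys.} 165:207, 1994.

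C.~R.~Doering, P.~S.~Hagan and C.~D.~Levermore. Bistability driven by weakly colored Gaussian noise. \emph{Phys. Rev. Lett.} 59:2129, 1987.

D.~Gilbarg and N.~S.~Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed. Springer, 1983.

M.~M.~K{\l}osek and P.~S.~Hagan. Colored noise and a characteristic level crossing problem. \emph{J. Math. Phys.} 39:931, 1998.

M.~Kostur and J.~{\L}uczka. Multiple current reversal in Brownian ratchets. \emph{Phys. Rev. E} 63:021101, 2001.

N.~V.~Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

C.~Ling, S.~Riedel and M.~Scheutzow. A Wong--Zakai theorem for SDEs with singular drift. \emph{J. Differential Equations}, 2022. arXiv:2109.12158.

M.~O.~Magnasco. Forced thermal ratchets. \emph{Phys. Rev. Lett.} 71:1477, 1993.

M.~M.~Millonas and M.~I.~Dykman. Transport and current reversal in stochastically driven ratchets. \emph{Phys. Lett. A} 185:65, 1994.

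R.~Moreno and N.~Parga. Firing rate for a generic integrate-and-fire neuron with exponentially correlated input. In \emph{Lecture Notes in Computer Science} (J.~R.~Dorronsoro, ed.), 223--228. Springer, 2002.

R.~Moreno, J.~de la Rocha, A.~Renart and N.~Parga. Response of spiking neurons to correlated inputs. \emph{Phys. Rev. Lett.} 89:288101, 2002.

R.~Moreno-Bote, A.~Renart and N.~Parga. Theory of input spike auto- and cross-correlations and their effect on the response of spiking neurons. \emph{Neural Comput.} 20:1651, 2008. arXiv:0710.2342.

P.~Reimann. Brownian motors: noisy transport far from equilibrium. \emph{Phys. Rep.} 361:57, 2002.

J.~Schuecker, M.~Diesmann and M.~Helias. Modulated escape from a metastable state driven by colored noise. \emph{Phys. Rev. E} 92:052119, 2015.

A.~P.~Solon et al. Pressure is not a state function for generic active fluids. \emph{Nature Physics} 11:673, 2015.

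D.~W.~Stroock and S.~R.~S.~Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.

T.~Tao. Global regularity of wave maps I. \emph{Int. Math. Res. Not.} 2001:299, 2001.

C.~van Vreeswijk and F.~Farkhooi. Fredholm theory for the mean first-passage time of integrate-and-fire oscillators with colored noise input. arXiv:1909.10965, 2019.

B.~Walter, G.~Pruessner and G.~Salbreux. First passage time distribution of active thermal particles in potentials. \emph{Phys. Rev. Research}, 2021. arXiv:2006.00116.

A.~K.~Zvonkin. A transformation of the phase space of a diffusion process that removes the drift. \emph{Math. USSR Sb.} 22:129, 1974.

\endgroup
\end{document}
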